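# On the convergence and complexity of level-regularized decomposition methods for multistage stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the normal-level variant of stochastic dual dynamic programming (SDDP) due to van Ackooij, de Oliveira and Song. Its convergence was known only when one sampled scenario per iteration is exempted from level regularization. We remove this requirement for their minimum upper bound rule. We consider convex problems with finitely supported, stagewise independent data, bounded feasible sets, relatively complete recourse and exact cuts of bounded slope. With probability one, the lower bounds converge to the optimal value and a weighted average of the forward policies is asymptotically optimal. For linear problems with basic dual solutions and fixed strictly convex stability functions, the cuts identify the normal optimal policy after finitely many iterations. We also bound the expected number of iterations. For equally likely scenarios and a fixed sample size, the bound contains a factor of the order of the number of scenarios. A linear example shows that this factor is unavoidable, so the rule can be exponentially slower than SDDP in the horizon. Finally, a cap on the levels, applicable to any rule, restores a complexity polynomial in the horizon for fixed dimension.

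**Keywords** Level regularization · Normal solution · SDDP algorithm · Iteration complexity · Stochastic optimization

## 1 Introduction

Planning problems in energy and finance are often modeled as multistage stochastic programs whose scenario trees are too large to be handled directly. *Nested decomposition* (ND) [3] and *stochastic dual dynamic programming* (SDDP) [15] replace their cost-to-go functions by cutting-plane models. A forward step generates trial points, and a backward step adds cuts at these points. Almost sure convergence of SDDP is established in [9,16,17]; see [8] for a review.

Complexity results are more recent. The bounds of [7,12,21] are polynomial in the horizon $T$, for fixed dimension $n$, when the forward scenarios are selected deterministically. Leclère [13] obtained such a bound for random sampling: if the stage data are uniformly bounded, the expected number of iterations with a gap above $T\epsilon$ is $O(T\epsilon^{-(n+1)})$. Dimension-free bounds for deterministic problems, with an exponent of $1/\epsilon$ that grows exponentially in $T$, are given in [2].

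Since cutting-plane iterates tend to be unstable, several authors regularize the forward step. The works [1,10] add a vanishing quadratic term. Van Ackooij, de Oliveira and Song [18] instead follow level bundle methods [14] and choose the trial point in a level set of the model. Their best performing choice of level is the *minimum upper bound rule*, which subtracts a multiple of the estimated gap from the lowest sampled cost-to-go.

The convergence result for their SDDP variant [18, Proposition 3] does not cover this rule as implemented. It assumes that every iteration sets the levels to $-\infty$ along one sampled scenario, so that the algorithm contains a copy of ordinary SDDP. Convergence without this assumption and the complexity of the level methods are both left open in [18, Sect. 6]. The analysis of inexact forward steps in [13] does not settle these questions, because it requires small forward errors, and the rule imposes no vanishing bound on them.

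We answer both questions for convex problems with finitely supported, stagewise independent data, bounded feasible sets, relatively complete recourse and exact cuts of bounded slope. This class includes the linear problems of [18, Proposition 3].

- **The additional scenario is not needed for convergence.** For any stability functions, the lower bounds and a weighted average of the forward policies converge to optimality with probability one (Theorem 1). For linear problems with basic dual solutions, the lower bound becomes exact after finitely many iterations. If the stability functions are also fixed and strictly convex, the forward policies themselves converge to the normal optimal policy, which the cuts identify in finite time (Theorem 2).
- **The worst-case cost is governed by the size of the tree.** With $N$ equally likely scenarios and $m$ samples per iteration, our bound on the expected number of iterations contains a factor of order $\max\{1,N/m\}$ (Theorem 3). This factor is necessary (Theorem 4). With the parameters $\gamma_t=0.5/t$ used in [18], there is a linear problem on which the rule needs at least $2^{T-1}/m$ iterations on average, whereas SDDP needs at most four.
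- **A safeguard removes this factor.** Any level rule can be capped so that, in the scaling of [13], $O(T\epsilon^{-(n/2+1)})$ iterations give an expected average gap of at most $T\epsilon$ (Theorem 5). No scenario has to be exempted from regularization.

We also give an iteration bound for the ND variant (Proposition 1).

Our starting point is the decomposition of the gap into Bellman residuals, taken from [6,13]. The main new argument examines a *deepest* node at which the trial point is suboptimal for the model. Sampling such a node improves, in expectation, either the models or the upper estimate stored by the rule.

The paper is structured as follows. Section 2 describes the problem and the algorithm, and Sect. 3 collects estimates valid for all level rules. Section 4 analyzes the minimum upper bound rule. The safeguard is presented in Sect. 5, and Sect. 6 closes with some remarks.

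## 2 Preliminaries on multistage stochastic programs and level regularization

Let $T\ge2$, and let $\xi_1,\dots,\xi_T$ be independent random vectors with finite supports $\Xi_t$, where $\xi_1$ is deterministic. Given $x_0$, consider the dynamic programming equations

$$Q_t(x_{t-1},\xi_t):=\min\{c_t(x_t,\xi_t)+\mathcal Q_{t+1}(x_t):\ x_t\in X_t(x_{t-1},\xi_t)\},\tag{1}$$

with $x_t\in\mathbb R^n$, $\mathcal Q_{t}(\cdot):=\mathbb E[Q_t(\cdot,\xi_t)]$ and $\mathcal Q_{T+1}:=0$. The optimal value is $z^*:=Q_1(x_0,\xi_1)$. We write $\mathcal X_t$ for the set of decisions reachable at stage $t$, with $\mathcal X_0=\{x_0\}$.

**(A1)** The functions $c_t(\cdot,\xi_t)$ are finite and convex, and the mappings $X_t(\cdot,\xi_t)$ have closed convex graphs and nonempty values on $\mathcal X_{t-1}$. For $t\ge1$, the set $\mathcal X_t$ lies in a Euclidean ball of radius $D>0$.

The sets $\mathcal X_t$ are then compact. The problem is *linear* if the costs are linear and the graphs are polyhedral.

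A *node* of stage $t$ is a history $h=\xi_{[t]}=(\xi_1,\dots,\xi_t)$. Its parent is $h^-$, and the root is $o$. A policy assigns a decision $x(h)$ to each node, with $x(o^-):=x_0$. The *tail cost* from stage $t$ along a scenario is the sum of the costs of stages $t,\dots,T$.

At the start of iteration $k\geq1$, we have models $\check{\mathcal Q}^k_t$, each a maximum of finitely many affine functions, with $\check{\mathcal Q}^k_{T+1}:=0$. They define

$$v^k_t(x,\xi_t):=\min\{c_t(y,\xi_t)+\check{\mathcal Q}^k_{t+1}(y):\ y\in X_t(x,\xi_t)\},\qquad \underline z^k:=v_1^k(x_0,\xi_1).\tag{2}$$

*Forward step* Each node $h$ of stage $t$ receives a level $\ell^k(h)\in[-\infty,+\infty]$, equal to $-\infty$ if $t=T$. Set $v^k(h):=v^k_t(x^k(h^-),\xi_t)$. The *forward policy* $x^k$ takes $x^k(h)$ in

$$\mathbb X^k(h):=\big\{y\in X_t(x^k(h^-),\xi_t):\ c_t(y,\xi_t)+\check{\mathcal Q}^k_{t+1}(y)\le\max\{v^k(h),\ell^k(h)\}\big\}.\tag{3}$$

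In [18], $x^k(h)$ minimizes a convex stability function $\varphi_t$ over this set. Unless stated otherwise we allow any selection, and hence arbitrary moving stability centers.

We require the levels and the selection, including tie-breaking, to be fixed before the scenarios of iteration $k$ are drawn. Thus $x^k$ is defined on the whole tree, although it is computed only at sampled nodes. The information available before the draw is denoted by $\mathcal F_k$, and $\mathbb E_k:=\mathbb E[\,\cdot\,|\mathcal F_k]$.

*Backward step* The models are updated for $t=T,\dots,2$ in the usual way. We use only the following properties.

**(A2)** At every trial point $\bar x$ of stage $t-1$, an affine function $q$ is added to $\check{\mathcal Q}_t$. Its slope has norm at most $L>0$, and $q\le\mathbb E[v^{k+1}_t(\cdot,\xi_t)]$ on $\mathcal X_{t-1}$, with equality at $\bar x$. No cut is discarded. The initial models satisfy $\check{\mathcal Q}^1_t\le\mathbb E[v^1_t(\cdot,\xi_t)]$ on $\mathcal X_{t-1}$.

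Here the expectations are over $\xi_t$ only. By induction, the models are nondecreasing in $k$ and

$$\check{\mathcal Q}^k_t\le\mathbb E[v^k_t(\cdot,\xi_t)]\le\mathcal Q_t\quad\text{on }\mathcal X_{t-1}.\tag{4}$$

**Remark 1** Suppose that the problem is linear and that basic dual solutions are used, as in [18]. Then only finitely many distinct cuts can ever be generated (cf. [16]). Indeed, the cuts of stage $t$ come from basic dual solutions of linear programs built from subsets of the cuts of stage $t+1$, so the claim follows by backward induction. Hence (A2) holds for some $L$. If the models start at $-\infty$, one preliminary iteration supplies the required initial models.

The algorithm stores a *record* $M^k_t(\xi_t)$ for each stage $t<T$ and each outcome $\xi_t\in\Xi_t$, as well as an estimated gap $G^k$.

**Algorithm 1** Normal-level SDDP [18, Algorithm 2].

**Step 0: initialization** Set $k=1$, $G^1=0$ and all records to $+\infty$.

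**Step 1: forward** Fix the levels and a sample size $m_k\ge m\geq1$. Draw $m_k$ independent scenarios and evaluate $x^k$ along them. For each sampled node $h$, let $\hat U^k(h)$ be the average tail cost from $h$ of the sampled scenarios passing through $h$.

**Step 2: backward** Add cuts at the trial points and compute $\underline z^{k+1}$.

**Step 3: loop** Let $M^{k+1}_t(\xi_t)$ be the minimum of $M^k_t(\xi_t)$ and the values $\hat U^k(h)$ at the sampled nodes of stage $t$ ending in $\xi_t$. Set $G^{k+1}=(\hat U^k(o)-\underline z^{k+1})^+$, increase $k$ and return to Step 1.

For a node $h$ of stage $t<T$ ending in $\xi_t$, the minimum upper bound rule [18, Eq. (27)] is

$$\ell^k(h)=M^k_t(\xi_t)-\gamma_tG^k,\qquad\gamma_t>0.\tag{5}$$

Our positive results for this rule need only the inequality

$$\ell^k(h)\le M^k_t(\xi_t)-\gamma G^k\quad\text{for a fixed }\gamma\in(0,1],\tag{6}$$

which (5) satisfies with $\gamma=\min\{1,\gamma_1,\dots,\gamma_{T-1}\}$.

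Finally, fix $C>0$ such that all tail costs of feasible trajectories, and all values of $\check{\mathcal Q}^1_{t+1}$ and $c_t+\check{\mathcal Q}^1_{t+1}$ at feasible decisions, lie in $[-C,C]$. By (4), this remains true for every $k$. In particular, $0\le G^k\le2C$.

## 3 Optimality gaps and progress of the cutting-plane models

Throughout this section, (A1) and (A2) hold and the levels are arbitrary. For a node $h$ of stage $t$, let $U^k(h)$ be the expected tail cost of $x^k$ from $h$. We define the *predicted cost*, the *slack* and the *residual* by

$$\begin{aligned}
P^k(h)&:=c_t(x^k(h),\xi_t)+\check{\mathcal Q}^k_{t+1}(x^k(h)),\\
s^k(h)&:=P^k(h)-v^k(h),\\
e^k(h)&:=\mathbb E[v^k_{t+1}(x^k(h),\xi_{t+1})]-\check{\mathcal Q}^k_{t+1}(x^k(h)),
\end{aligned}$$

with $e^k(h):=0$ if $t=T$. Slacks and residuals are nonnegative, and slacks vanish at stage $T$. By (3), $s^k(h)>0$ implies $P^k(h)\le\ell^k(h)$.

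Accuracy is measured by the true gap

$$g^k:=U^k(o)-\underline z^k\in[0,2C],$$

which bounds both $z^*-\underline z^k$ and the suboptimality of $x^k$. The next identity is a nodewise form of [13, Lemma 3.2]; see also [6, Lemma 2].

**Lemma 1** *For every node $h$ of stage $t$,*

$$U^k(h)-P^k(h)=\mathbb E\Big[\sum_{r=t}^{T-1}\big(e^k(\xi_{[r]})+s^k(\xi_{[r+1]})\big)\,\Big|\,\xi_{[t]}=h\Big].\tag{7}$$

*In particular, $g^k=\mathbb E\big[\sum_{t<T}(s^k(\xi_{[t]})+e^k(\xi_{[t]}))\big]$. The expectations are over the scenario, with the policy held fixed.*

*Proof* For $r<T$, the definitions give

$$P^k(\xi_{[r]})=c_r(x^k(\xi_{[r]}),\xi_r)+\mathbb E\big[P^k(\xi_{[r+1]})-s^k(\xi_{[r+1]})\,\big|\,\xi_{[r]}\big]-e^k(\xi_{[r]}).$$

Take expectations given $h$, sum over $r\geq t$, and use that $P^k$ is the stage cost at stage $T$. The formula for $g^k$ follows from $P^k(o)=\underline z^k+s^k(o)$. □

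Residuals are paid for by growth of the models. Denoting by $q_{\bar x}$ the cut generated at $\bar x$, define the computable quantity

$$d^k:=\sum_{t<T}\ \max_{\bar x}\big[q_{\bar x}(\bar x)-\check{\mathcal Q}^k_{t+1}(\bar x)\big],$$

where $\bar x$ ranges over the trial points of stage $t$ in iteration $k$. Since $v^{k+1}_{t+1}\ge v^k_{t+1}$, assumption (A2) gives

$$\sum_{t<T}e^k(\xi_{[t]})\le d^k\quad\text{along every scenario sampled in iteration }k.\tag{8}$$

**Lemma 2** *Let $\eta>0$ and $\nu(\eta):=(1+\sqrt{8LD/\eta})^n$. There is a nondecreasing sequence $\Psi^k$, with $\Psi^k$ measurable with respect to $\mathcal F_k$, whose total increase is at most $2CT\nu(\eta)$ and which satisfies*

$$d^k\le T\eta+\Psi^{k+1}-\Psi^k.$$

The proof is in Appendix A. It combines the covering potential of [13] with the classical device of Dudley [5] and of Bronshteyn and Ivanov [4] for approximating convex bodies, which accounts for the square root. If the models depend on only some components of $x_t$, then $n$ may be taken as the number of these components.

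The estimated gap can vanish when the true gap is large. The next lemma limits how often this happens.

**Lemma 3** *For $\epsilon>0$, let $E_k$ be the event that $g^k>\epsilon$ and $\hat U^k(o)-\underline z^k\ge\epsilon/2$. Then $\mathbb P(E_k|\mathcal F_k)\ge\epsilon/(4C)$ whenever $g^k>\epsilon$. Moreover, $G^{k+1}\ge\epsilon/4$ for all but at most $8C/\epsilon$ of the indices $k$ for which $E_k$ occurs.*

*Proof* The variable $\hat U^k(o)-\underline z^k$ is at most $2C$ and has conditional mean $g^k$. If $g^k>\epsilon$, then $\epsilon<\epsilon/2+2C\,\mathbb P(E_k|\mathcal F_k)$, which is the first claim. If $E_k$ occurs and $G^{k+1}<\epsilon/4$, then $\underline z^{k+1}-\underline z^k>\epsilon/4$. The lower bounds are nondecreasing and lie in $[-C,C]$, so this happens at most $8C/\epsilon$ times. □

## 4 The minimum upper bound rule

Let $p$ be the smallest probability of a scenario, and set

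$$p_m:=1-(1-p)^m,\qquad S:=\sum_{t<T}|\Xi_t|.$$

Each node is sampled in a given iteration with probability at least $p_m$. Note that $(1-e^{-1})\min\{1,mp\}\le p_m\le\min\{1,mp\}$.

### 4.1 A progress inequality

A record need not bound the cost-to-go at a given node from above. It is the minimum of noisy observations, possibly made at other states. We will use only that records are nonincreasing and bounded below.

To handle infinite records, let $\bar M^k_t(\xi_t):=\min\{M^k_t(\xi_t),3C\}\in[-C,3C]$. Define

$$\Phi^k:=\Psi^k-\sum_{t<T}\sum_{\xi_t\in\Xi_t}\bar M^k_t(\xi_t).$$

This sequence is nondecreasing, with total increase at most $2C(T\nu(\eta)+2S)$.

**Lemma 4** *Assume (A1), (A2) and (6). For every $\eta>0$,*

$$\mathbb E_k[\Phi^{k+1}-\Phi^k]\ge p_m\big(\min\{g^k,\gamma G^k\}-T\eta\big)^+.\tag{9}$$

*Consequently,*

$$\mathbb E\sum_{k\ge1}\big(\min\{g^k,\gamma G^k\}-T\eta\big)^+\le\frac{2C(T\nu(\eta)+2S)}{p_m}.\tag{10}$$

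*Proof* We condition on $\mathcal F_k$ and distinguish two cases.

*Case 1: all slacks vanish.* By Lemma 1, $g^k$ is the expected sum of the residuals along the first sampled scenario. Then (8) and Lemma 2 give $g^k\le T\eta+\mathbb E_k[\Psi^{k+1}-\Psi^k]$, which implies (9).

*Case 2: some slack is positive.* Choose a node $h$ with $s^k(h)>0$ whose stage $t$ is as large as possible. Then $t<T$, and the choice depends only on $\mathcal F_k$. Let $\xi_t$ be the last component of $h$. We have

$$P^k(h)\le\bar M^k_t(\xi_t)-\gamma G^k.\tag{11}$$

If $M^k_t(\xi_t)\le3C$, this follows from $P^k(h)\le\ell^k(h)$ and (6). Otherwise it follows from $P^k(h)\le C$ and $\gamma G^k\le2C$.

Let $I$ be the set of indices of the sampled scenarios passing through $h$. Given $I\neq\emptyset$, the continuation of each of these scenarios has the law of $(\xi_{t+1},\dots,\xi_T)$. All slacks below $h$ vanish. Applying (7), (8) and Lemma 2 to the scenario with the smallest index in $I$ yields

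$$\mathbb E_k[\Psi^{k+1}-\Psi^k\,|\,I]\ge U^k(h)-P^k(h)-T\eta.$$

Furthermore, $\bar M^{k+1}_t(\xi_t)\le\hat U^k(h)$ and $\mathbb E_k[\hat U^k(h)|I]=U^k(h)$, so that

$$\mathbb E_k[\bar M^k_t(\xi_t)-\bar M^{k+1}_t(\xi_t)\,|\,I]\ge\bar M^k_t(\xi_t)-U^k(h).\tag{12}$$

When these two inequalities are added, $U^k(h)$ cancels. The other records cannot increase, so (11) gives

$$\mathbb E_k[\Phi^{k+1}-\Phi^k\,|\,I]\ge\gamma G^k-T\eta\quad\text{whenever }I\ne\emptyset.$$

Since $\Phi^{k+1}\geq\Phi^k$ always holds and $I\neq\emptyset$ has probability at least $p_m$, we obtain (9). Taking expectations and summing over $k$ proves (10). □

### 4.2 Convergence analysis

Inequality (10) says that the forward policy is good when the *preceding* estimated gap is large. This suggests the weights and the averaged policy

$$\omega^k:=G^k+\frac1k,\qquad W_K:=\sum_{k\le K}\omega^k,\qquad\bar x^K:=\frac1{W_K}\sum_{k\le K}\omega^kx^k.$$

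The policy $\bar x^K$ is feasible because the graphs in (A1) are convex.

**Theorem 1** *Consider Algorithm 1 under (A1), (A2) and (6), with any selection in (3). With probability one,*

$$\frac1{W_K}\sum_{k\le K}\omega^kg^k\to0.\tag{13}$$

*In particular, $\liminf_kg^k=0$, $\underline z^k\to z^*$, and the expected cost of $\bar x^K$ tends to $z^*$.*

*Proof* Applying (10) with $\eta=1,\frac12,\frac13,\dots$ shows that $\min\{g^k,G^k\}\to0$ almost surely. Fix a rational $\epsilon>0$. Let $\mathcal K:=\{k:g^k>\epsilon\}$ and $A_K:=|\mathcal K\cap\{1,\dots,K\}|$. We claim that almost surely

$$\sum_{k\in\mathcal K,\ k\le K}\omega^k=o(W_K).\tag{14}$$

This is clear if $\mathcal K$ is finite, since $W_K\to\infty$. If $\mathcal K$ is infinite, then $\omega^k\to0$ along $\mathcal K$, and the left-hand side is $o(A_K)$. It remains to show that $A_K=O(W_K)$.

We use Lévy's extension of the Borel–Cantelli lemmas [19, Theorem 12.15]. For events $E_k\in\mathcal F_{k+1}$, it states that $\sum_{k\le K}\mathbf 1_{E_k}\big/\sum_{k\le K}\mathbb P(E_k|\mathcal F_k)\to1$ almost surely on the event where the denominator diverges. By Lemma 3, for large $K$ at least $\epsilon A_{K-1}/(8C)$ of the events $E_1,\dots,E_{K-1}$ therefore occur, and

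$$W_K\ge\frac\epsilon4\Big(\frac{\epsilon(A_K-1)}{8C}-\frac{8C}\epsilon\Big).$$

This proves (14). As $g^k\le2C$, the upper limit of the expression in (13) is at most $\epsilon$. Since $\epsilon$ is arbitrary, (13) follows.

Because $W_K\to\infty$, we get $\liminf_kg^k=0$. The lower bounds are monotone and $0\le z^*-\underline z^k\le g^k$, so they converge to $z^*$. By convexity, the expected cost of $\bar x^K$ is at most $z^*+W_K^{-1}\sum_{k\le K}\omega^kg^k$. □

For linear problems more can be said. Given strictly convex functions $\varphi_t:\mathbb R^n\to\mathbb R$, define the *normal optimal policy* $x^\natural$ recursively: $x^\natural(h)$ minimizes $\varphi_t$ over the solution set of (1) with $x_{t-1}=x^\natural(h^-)$.

**Theorem 2** *In the setting of Theorem 1, suppose that the problem is linear and that the backward step uses basic dual solutions. The following hold with probability one.*

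*(a) $\underline z^k=z^*$ for all large $k$.*

*(b) Suppose also that, at every stage, $x^k(h)$ minimizes over $\mathbb X^k(h)$ a strictly convex function $\varphi_t$ independent of $k$. Then $x^k\to x^\natural$. Moreover, for all large $k$, the policy obtained from the models $\check{\mathcal Q}^k_t$ with all levels equal to $-\infty$ is exactly $x^\natural$.*

*Proof* By Remark 1, the models are constant from some iteration on. Together with Theorem 1, this gives (a).

For (b), consider only these later iterations and mark the final models by the superscript $\infty$. For a node $h$ of stage $t$, a point $x\in\mathcal X_{t-1}$ and $\sigma\ge0$, let $Y_h(x,\sigma)$ minimize $\varphi_t$ over

$$\{y\in X_t(x,\xi_t):\ c_t(y,\xi_t)+\check{\mathcal Q}^\infty_{t+1}(y)\le v_t^\infty(x,\xi_t)+\sigma\}.$$

This is a nonempty polytope with a fixed constraint matrix. Its right-hand side is continuous in $(x,\sigma)$, because the value of a linear program is continuous on its domain. By Hoffman's bound [11], such polytopes depend continuously on the right-hand side in the Hausdorff distance. The minimizer is unique, so $Y_h$ is continuous.

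For $x=x^k(h^-)$ and $\sigma=s^k(h)$, the polytope contains $x^k(h)$ and is contained in $\mathbb X^k(h)$. Hence

$$x^k(h)=Y_h(x^k(h^-),s^k(h)).\tag{15}$$

Define $x^\infty(h):=Y_h(x^\infty(h^-),0)$. This is the policy obtained with all levels equal to $-\infty$.

*Identification.* Take a subsequence along which $g^k\to0$. By Lemma 1, all slacks and residuals tend to zero along it. Then (15) and induction on the stage give $x^k\to x^\infty$ along the subsequence. By continuity, $x^\infty$ has zero slacks and residuals, so (7) gives $U^\infty(h)=v^\infty(h)$ at every node. On the other hand,

$$v^\infty(h)\le Q_t(x^\infty(h^-),\xi_t)\le c_t(x^\infty(h),\xi_t)+\mathcal Q_{t+1}(x^\infty(h))\le U^\infty(h).$$

Equality must hold throughout. Thus $x^\infty(h)$ solves (1), and by (4) every solution of (1) also solves (2) with the final models. As $x^\infty(h)$ minimizes $\varphi_t$ over the solutions of (2), it does so over those of (1). By induction, $x^\infty=x^\natural$.

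*Convergence of the whole sequence.* Inequality (12) is valid at every node $h$ of stage $t<T$. It implies

$$\mathbb E_k[\bar M^k_t(\xi_t)-\bar M^{k+1}_t(\xi_t)]\ge p_m\big(\bar M^k_t(\xi_t)-U^k(h)\big)^+.$$

Summing over $k$ shows that the right-hand side tends to zero almost surely. Along the above subsequence, $U^k(h)\to v^\infty(h)\le C<3C$. Since the records are monotone, $\lim_kM^k_t(\xi_t)\le v^\infty(h)$.

Now suppose that $x^k(h^-)\to x^\infty(h^-)$, which is true at the root. Then $v^k(h)\to v^\infty(h)$. If $t<T$, (3) and (6) give

$$s^k(h)\le\big(M^k_t(\xi_t)-v^k(h)\big)^+\to0,$$

while $s^k(h)=0$ if $t=T$. By (15), $x^k(h)\to x^\infty(h)$. Induction on the stage completes the proof. □

### 4.3 Iteration complexity

Let $K_\epsilon:=\min\{k:g^k\le\epsilon\}$. At this iteration, both the forward policy and the lower bound are $\epsilon$-accurate.

**Theorem 3** *Under the assumptions of Theorem 1, for every $\epsilon>0$,*

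$$\mathbb E[K_\epsilon]\le1+\frac1{p_m}\cdot\frac{80\,C^2}{\gamma\epsilon^2}\Bigg[T\bigg(1+8\sqrt{\frac{LDT}{\gamma\epsilon}}\bigg)^{n}+2S\Bigg].\tag{16}$$

*Proof* We may assume $\epsilon<2C$, since otherwise $K_\epsilon=1$. Take $\eta=\gamma\epsilon/(8T)$, so that the bracket in (16) is $B:=T\nu(\eta)+2S\ge4$.

Let $J$ be the number of indices $k<K_\epsilon$ for which $E_k$ occurs. As $\{k<K_\epsilon\}\in\mathcal F_k$, Lemma 3 gives

$$\mathbb E[J]\ge\frac{\epsilon}{4C}\,\mathbb E[K_\epsilon-1].$$

Discard the index $K_\epsilon-1$ and the at most $8C/\epsilon$ exceptional indices of Lemma 3. Every remaining index counted by $J$ satisfies $g^{k+1}>\epsilon$ and $G^{k+1}\ge\epsilon/4$. It therefore contributes at least $\gamma\epsilon/8$ to the sum in (10). Hence

$$\mathbb E[J]\le1+\frac{8C}\epsilon+\frac{16CB}{\gamma\epsilon p_m}\le\frac{20CB}{\gamma\epsilon p_m}.$$

Combining the two estimates proves (16). □

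### 4.4 An instance requiring exponentially many iterations

The factor $1/p_m$ is typically exponential in $T$. For ordinary SDDP, similar factors in earlier bounds were shown in [13] to be artifacts of the proofs. For rule (5), the factor is necessary.

**Theorem 4** *Let $\Gamma>0$ and $\pi\in(0,1/2]$. Let $\tau\ge2$ be the smallest integer with $2\Gamma\pi^{\tau-2}\le1$, and set $\epsilon_0:=\pi^{\tau-1}/2$. For every $T>\tau$ there are a linear problem and constant initial models with*

$$n=3,\quad|\Xi_t|\le2,\quad p=\pi^{T-1},\quad D=2,\quad L=5,\quad C=T+3,$$

*for which the following holds. Run Algorithm 1 with $\varphi_t=\|\cdot\|_2^2$, $m_k=m$ and rule (5), where $0<\gamma_t\le\Gamma$. Until one particular scenario of probability $p$ has been sampled, the lower bound and the cost of the forward policy both differ from $z^*$ by at least $\epsilon_0$. In particular,*

$$\mathbb E[K_{\epsilon_0}]\ge1/p_m.$$

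*Proof* For $t\ge2$, let $\xi_t\in\{0,1\}$ with $\mathbb P(\xi_t=1)=\pi$. The decision is $x_t=(a_t,u_t,w_t)$, the stage cost is $u_t+w_t$, and the constraints are

$$\begin{aligned}
&a_1=1,&&a_t=\xi_ta_{t-1}\quad(t\ge2),\\
&u_t=0\quad(t<\tau),&&-a_t\le u_t\le1\quad(t\ge\tau),\\
&w_t=0\quad(t\ne\tau+1),&&\max\{0,-4u_\tau-2\}\le w_{\tau+1}\le3.
\end{aligned}$$

Thus a unit reward is available at each stage from $\tau$ on, as long as all outcomes so far equal one. Taking more than half of the first reward incurs a penalty one stage later.

The initial models are $\check{\mathcal Q}^1_{t+1}\equiv-(T-t+1)\le-2$ for $t<T$. They satisfy the condition in (A2), and (A1) holds with the stated values of $D$ and $C$. Define

$$\kappa_t:=\sum_{r=\max\{t+1,\tau\}}^T\pi^{r-t}\in[0,1].$$

Then $\kappa_T=0$ and $\kappa_{t-1}=\pi(\kappa_t+\mathbf 1_{t\ge\tau})$. Moreover, $\kappa_1\le2\pi^{\tau-1}$, and $\kappa_t\ge\pi$ for $\tau\le t<T$. An optimal policy takes $u_\tau=-a_\tau/2$ and $u_t=-a_t$ for $t>\tau$, so

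$$z^*=-\kappa_1+\epsilon_0.$$

Call a policy *idle* if $x_t=(a_t,0,0)$ for $t<T$ and $x_T=(a_T,-a_T,0)$. Its expected cost is $-\pi^{T-1}\ge z^*+\epsilon_0$, because $\kappa_1\ge\pi^{\tau-1}+\pi^{T-1}$. All its tail costs are zero, except on the scenario $\xi^\star$ with $\xi_2=\dots=\xi_T=1$.

*Cuts at idle trial points.* Suppose that all trial points so far are idle. We claim that the backward step generates only the cuts $x_t\mapsto-\kappa_ta_t$. Assume this for the model $\check{\mathcal Q}_{t+1}$; for $t=T$ it holds since $\kappa_T=0$. That model then equals $-\kappa_ta_t$ for $a_t<2$. In a full neighborhood of an idle trial point, the optimal value of the stage-$t$ linear program is $-(\kappa_t+\mathbf 1_{t\ge\tau})\xi_ta_{t-1}$, since the penalty vanishes near $u_\tau=0$. This function is affine, so every optimal dual solution gives the same slope. Averaging over $\xi_t$ gives the cut $-\kappa_{t-1}a_{t-1}$, proving the claim. The resulting lower bound is $-\kappa_1=z^*-\epsilon_0$.

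*The forward policy remains idle.* For $t<T$, the point $(a_t,0,0)$ has the least norm in the feasible set when the preceding decisions are idle. It is therefore selected whenever it belongs to (3). In iteration 1, the levels at these stages are $+\infty$, so the policy is idle. Also, $\underline z^1=-T\le z^*-\epsilon_0$.

Let $k\geq2$, and suppose that all previous policies were idle and that $\xi^\star$ has not been sampled. Then every record is $0$ or $+\infty$, and $G^k=\kappa_1$. Hence, at all stages $t<T$,

$$\ell^k(h)\ge-\Gamma\kappa_1\ge-2\Gamma\pi^{\tau-1}\ge-\pi.$$

For $t<\tau$, the feasible set is a singleton. For $\tau\le t<T$ and $a_t=0$, the idle point solves (2). For $\tau\le t<T$ and $a_t=1$, its predicted cost is $-\kappa_t\le-\pi\le\ell^k(h)$. In all cases it belongs to (3), and $x^k$ is idle.

Consequently $g^k\ge2\epsilon_0$ up to and including the first iteration that samples $\xi^\star$. The index of that iteration is geometrically distributed with mean $1/p_m$.

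*Slopes.* It remains to bound the slopes at arbitrary trial points. The same local computation shows that the cuts for $\mathcal Q_{t+1}$ have slope $(-\kappa_t,0,0)$ if $t>\tau$, and $(-\kappa_\tau,\beta,0)$ with $\beta\in[-4,0]$ if $t=\tau$. The value of the stage-$\tau$ problem is then $6$-Lipschitz in $a_\tau$ near $[0,1]$. Since $\pi\leq1/2$, the cuts for $t<\tau$ have slopes of norm at most $3$. Thus $L=5$ is valid. □

For the choice $\gamma_t=0.5/t$ of [18], take $\Gamma=\pi=1/2$, which gives $\tau=2$ and $\epsilon_0=1/4$. There are $N=2^{T-1}$ equally likely scenarios. Theorems 3 and 4 show that, on this family, $\mathbb E[K_{1/4}]$ equals $\max\{1,N/m\}$ up to a factor polynomial in $T$. With $T=61$ and $m=10$, as in some experiments of [18], it exceeds $10^{17}$.

Ordinary SDDP with $m=1$ solves the same instance quickly. The models after $\check{\mathcal Q}_3$ are exact after one iteration. The function $\mathcal Q_3$ has two affine pieces, and each iteration with $\xi_2=1$ adds a piece if one is missing. The lower bound is therefore exact after at most four iterations on average, for every $T\geq3$.

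**Remark 2** Theorem 1 does not extend to the *discount rule* [18, Eq. (20)]. That rule takes a value between the current lower and upper bounds and subtracts the costs already incurred. Consider the above instance with $\pi=1/2$, $\tau=3$ and $T\ge4$, and use any valid upper bounds, starting from $+\infty$. The first policy is idle. Afterwards, every level at a stage $t<T$ is at least $\underline z^k=-\kappa_1\ge-\pi$. The policy therefore remains idle whichever scenarios are sampled, and the lower bound stays at $z^*-1/8$.

### 4.5 The normal-level nested decomposition algorithm

We now allow an arbitrary finite scenario tree, without stagewise independence. In the ND variant [18, Algorithm 1], every non-leaf node has its own model and its own record $M^k(h):=\min_{i<k}U^i(h)$. All nodes are visited in every iteration. The method stops when $G^{k+1}:=U^k(o)-\underline z^{k+1}\le\epsilon$. The following result makes the asymptotic statement [18, Proposition 2] quantitative.

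**Proposition 1** *Suppose that the tree has $H$ non-leaf nodes and that (A1) and (A2) hold nodewise, with conditional expectations. Let $\ell^k(h)\le M^k(h)-\gamma G^k$ with $\gamma\in(0,1]$. For $\epsilon>0$ and any selection in (3), the number of iterations is at most*

$$2+\frac{4CH}{\gamma\epsilon}\Bigg[\bigg(1+4\sqrt{\frac{LDT}{\gamma\epsilon}}\bigg)^n+2\Bigg].$$

*Proof* Take $\eta=\gamma\epsilon/(2T)$, and build $\Psi^k$ and $\Phi^k$ with one model and one record per non-leaf node. The total increase of $\Phi^k$ is at most $2CH(\nu(\eta)+2)$.

Lemma 1 is unchanged. By the estimate (20) in Appendix A, the residuals along every scenario sum to at most $T\eta+\Psi^{k+1}-\Psi^k$. Every $U^k(h)$ is observed exactly. The two cases in the proof of Lemma 4 thus give

$$\Phi^{k+1}-\Phi^k\ge\min\{g^k,\gamma G^k\}-T\eta.$$

If $k\ge2$ and the method does not stop in iteration $k$, then $G^k>\epsilon$ and $g^k\ge G^{k+1}>\epsilon$. Each such iteration increases $\Phi^k$ by at least $\gamma\epsilon/2$, and the bound follows. □

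## 5 A safeguard for arbitrary level rules

We return to the stagewise independent setting. In the instance of Theorem 4, the algorithm keeps accepting positive slacks although its models no longer improve. We prevent this by letting model improvement pay for the slack. A similar accounting is used for exploration in conservative bandits [20].

Choose $\theta\ge0$ and an initial budget $b^1\ge0$. At a node $h=\xi_{[t]}$ with $t<T$, let $\tilde\ell^k(h)$ be the level proposed by any rule, and use

$$\ell^k(h):=\min\Big\{\tilde\ell^k(h),\ v^k(h)+b^k-\sum_{r<t}s^k(\xi_{[r]})\Big\}.\tag{17}$$

Let $\hat s^k$ be the average, over the sampled scenarios, of the total slack along the scenario. After the backward step, set

$$b^{k+1}:=b^k-\hat s^k+\theta d^k.\tag{18}$$

Evaluating (17) requires one additional solution of (2) per sampled node.

### 5.1 Complexity analysis

**Theorem 5** *Consider Algorithm 1 under (A1) and (A2), with levels (17)–(18), arbitrary proposals and any selection in (3). Let $\epsilon>0$ and*

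$$K\ge\frac{2b^1}\epsilon+\frac{4(1+\theta)CT}{\epsilon}\bigg(1+4\sqrt{\frac{(1+\theta)LDT}{\epsilon}}\bigg)^n.\tag{19}$$

*Then $\mathbb E\big[\frac1K\sum_{k\le K}g^k\big]\le\epsilon$. In particular, the lower bound $\underline z^K$ and the policy $\frac1K\sum_{k\le K}x^k$ are $\epsilon$-accurate in expectation.*

*Proof* If $b^k\ge0$, then (3), (17) and induction on the stage show that the total slack along every scenario is at most $b^k$. Hence $\hat s^k\le b^k$ and $b^{k+1}\ge0$. Summing (18) gives

$$\sum_{k\le K}\hat s^k\le b^1+\theta\sum_{k\le K}d^k.$$

By Lemma 1 and (8), $g^k\le\mathbb E_k[\hat s^k+d^k]$. Lemma 2 then yields, for every $\eta>0$,

$$\mathbb E\sum_{k\le K}g^k\le b^1+(1+\theta)\big(KT\eta+2CT\nu(\eta)\big).$$

For $\eta=\epsilon/(2(1+\theta)T)$, condition (19) makes the right-hand side at most $K\epsilon$. The last assertion follows from convexity and the monotonicity of the lower bounds. □

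### 5.2 General comments on the safeguard

The bound (19) depends neither on the number of scenarios nor on the sizes $|\Xi_t|$. Suppose that $n$, $L$, $D$ and $\theta$ are fixed and that $C$ and $b^1$ are $O(T)$. An average gap of $T\epsilon$, with $\epsilon\le1$, is then reached in expectation after $O(T\epsilon^{-(n/2+1)})$ iterations. The corresponding order in [13] is $T\epsilon^{-(n+1)}$. That result covers more general Lipschitz cuts and counts all inaccurate iterations. Ours uses affine cuts and bounds the average gap.

The safeguard leaves the classical level method [14] unchanged. Let $T=2$, and let $\bar z^k\le C$ be the best upper bound known before iteration $k$. Set $\Delta^k:=\bar z^k-\underline z^k$ and propose $\tilde\ell^k=\underline z^k+\alpha\Delta^k$ with $\alpha\in(0,1)$. The backward step evaluates the objective exactly, so

$$d^k\ge\bar z^{k+1}-\tilde\ell^k=(1-\alpha)\Delta^k-(\bar z^k-\bar z^{k+1}).$$

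With $\theta=\alpha/(1-\alpha)$, this gives $\hat s^k\le\alpha\Delta^k\le\theta(d^k+\bar z^k-\bar z^{k+1})$. If $b^1=4\theta C$, then $b^k\ge2\theta C\ge\alpha\Delta^k$ for all $k$. The cap in (17) thus never changes the proposed level.

## 6 Conclusions

Under (A1) and (A2), normal-level SDDP with the minimum upper bound rule converges without an unregularized scenario. In the worst case, however, it must sample about as many scenarios as the tree contains. The additional scenario of [18] can therefore be dropped without losing convergence, but dropping it can make the method exponentially slower than SDDP. The safeguard (17)–(18) avoids this behavior for every level rule.

We have shown that the factor $1/p_m$ in (16) is necessary, but we do not claim that the dependence on $\epsilon$ and $n$ is sharp. For arbitrary selections, our convergence statement concerns an averaged policy and a subsequence of the forward policies. The practical choice of $\theta$ and $b^1$ remains to be studied numerically.

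## Appendix A: Proof of Lemma 2

Set $\lambda:=D/L$ and $\rho:=\sqrt{2\lambda\eta}$. For $t<T$, consider the ball of radius $2D$ concentric with the ball containing $\mathcal X_t$, and let $Z_t$ be a maximal $\rho$-separated subset of it. Every point of the larger ball lies within distance $\rho$ of $Z_t$. Comparing volumes gives $|Z_t|\le(1+4D/\rho)^n=\nu(\eta)$. Define

$$F^k_t(z):=\min_{y\in\mathcal X_t}\Big\{\check{\mathcal Q}^k_{t+1}(y)+\frac{\|y-z\|^2}{2\lambda}\Big\},\qquad\Psi^k:=\sum_{t<T}\sum_{z\in Z_t}F^k_t(z).$$

The models are nondecreasing in $k$ and increase by at most $2C$ on $\mathcal X_t$. The same is true of each $F^k_t(z)$, which gives the bound on the total increase of $\Psi^k$.

Let $q$ be a cut with slope $\beta$, generated at $\bar x\in\mathcal X_t$ in iteration $k$. Since $\lambda\|\beta\|\le D$, some $z\in Z_t$ satisfies $\|z-\bar x-\lambda\beta\|\le\rho$. Minimizing $q(y)+\|y-z\|^2/(2\lambda)$ over $\mathbb R^n$, and taking $y=\bar x$ in the definition of $F^k_t(z)$, we get

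$$F^{k+1}_t(z)\ge q(\bar x)+\beta^\top(z-\bar x)-\frac\lambda2\|\beta\|^2,\qquad F^k_t(z)\le\check{\mathcal Q}^k_{t+1}(\bar x)+\frac{\|z-\bar x\|^2}{2\lambda}.$$

Subtracting and completing the square yields

$$F^{k+1}_t(z)-F^k_t(z)\ge q(\bar x)-\check{\mathcal Q}^k_{t+1}(\bar x)-\frac{\|z-\bar x-\lambda\beta\|^2}{2\lambda}\ge q(\bar x)-\check{\mathcal Q}^k_{t+1}(\bar x)-\eta.\tag{20}$$

Apply (20) at each stage to a trial point attaining the maximum in the definition of $d^k$. All other terms of $\Psi^k$ are nondecreasing, so summing over $t<T$ proves the lemma. □
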